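# Learning algorithms for dense Bayesian networks with weak interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a family of learning and inference algorithms for layered Bayesian networks of fixed depth with at most $N$ nodes per hidden layer. The weights are of size $O(1/N)$ but otherwise arbitrary, and the transfer functions are smooth and bounded away from 0 and 1. For networks with up to $N^{2-\delta}$ findings, we show that every posterior marginal is approximated by a degree-$k$ polynomial in the findings, with mean squared error $O(N^{-k\delta/4})$ over evidence drawn from the network. The distribution of the findings can therefore be learned, as an autoregressive model, in time $N^{O(1/\delta)}$ and with no identifiability assumption. Under the conjectured hardness of sparse noisy parities, we show that time $N^{\Omega(1/\delta)}$ is necessary as $\delta\to0$ for learners whose output can evaluate probabilities, even for two-layer noisy-OR networks.

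## 1 Introduction

Exact inference is infeasible in densely connected Bayesian networks, but density also brings averaging. If a node has $N$ parents with weights of size $O(1/N)$, its input stays close to its mean. Kearns and Saul (1998) turned this observation into an inference algorithm with a convergence rate. Ng and Jordan (2000) showed that Taylor expansions around the mean inputs attain any polynomial rate, provided that the number $K$ of findings is fixed.

Learning is one of the main uses of inference, and it is natural to ask whether averaging makes learning tractable as well. Here $K$ must be allowed to grow. In a two-layer network, the findings are within Kullback-Leibler divergence $O(K/N)$ of being independent, so little needs to be learned when $K\ll N$. For $K\gg N$ the findings can carry a great deal of information about the hidden nodes. If all weights equal $1/N$, for example, their average reveals the number of active hidden nodes to within $O(N/\sqrt K)$. This is far smaller than the prior fluctuation of order $\sqrt N$.

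In this paper we show that learning remains tractable up to $K=N^{2-\delta}$, for every fixed $\delta>0$ and every fixed depth. In this range, the probabilities of patterns of $O(1/\delta)$ findings determine the joint distribution of all $K$ findings to high accuracy, and the distribution can be recovered from them by solving linear equations. The same equations yield posterior marginals for typical evidence.

We also give a matching lower bound on the running time, assuming that sparse noisy parities are hard. Under this assumption the exponent 2 is the boundary of polynomial-time learning.

## 2 Background

### 2.1 Weak networks

We consider networks of binary nodes $x_v$ arranged in layers $0,\dots,L$. Layers $0,\dots,L-1$ are hidden and have at most $N$ nodes each. Layer $L$ consists of the findings, which we also write as $y_1,\dots,y_K$.

The nodes of layer 0 are independent, with arbitrary priors $\pi_j$. Given the earlier layers, the nodes of layer $l\ge1$ are independent, with

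$$P(x_v=1\mid\text{earlier layers})=\psi_v(z_v),\qquad z_v=\sum_{j\text{ in layer }l-1}\theta_{vj}x_j .$$

Biases are absorbed into the transfer functions $\psi_v$. We call the network *weak* if $|\theta_{vj}|\le\tau/N$ and, on the interval spanned by the possible values of $z_v$,

$$\eta\le\psi_v\le1-\eta,\qquad|\psi_v^{(r)}|\le B_r\quad(r\ge1).$$

The quantities $L$, $\tau$, $\eta>0$ and $B_r$ are constants. Examples are logistic networks with bounded biases, and noisy-OR networks, in which $\theta_{vj}\ge 0$ and $\psi_v(z)=1-e^{-\theta_{v0}-z}$, with leaks $\theta_{v0}$ bounded away from 0 and $\infty$. The case $L=1$ has the architecture of the QMR-DT network.

### 2.2 Algorithms for inference

For two-layer networks with fixed $K$, the bounds of Kearns and Saul (1998) approximate the likelihood with absolute error $O(\sqrt{\log N/N})$. Ng and Jordan (2000) proved a rate of $O(1/N)$ for the algorithm of Jaakkola and Jordan (1999), and a rate of $O(N^{-\lfloor k/2\rfloor-1})$ for the order-$k$ expansion MF($k$). They raised the analysis of multilayer networks as a problem for future work.

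One may also view the posterior as a spin system. Gibbs sampling mixes rapidly for Ising models whose interaction matrix has small operator norm (Eldan, Koehler, & Zeitouni, 2022), and one large negative eigenvalue can be tolerated (Mikulincer & Sohn, 2025). In our setting the corresponding matrix can have many large eigenvalues, and its norm can be of order $K/N$.

### 2.3 Algorithms for learning

Guarantees for directed networks with hidden nodes have mostly concerned recovery of the network itself, which requires identifiability. Kearns and Mansour (1998) restrict the fan-in and the allowed weights, and Halpern and Sontag (2013) assume a known graph of suitable form. Arora et al. (2014, 2017) treat sparse random weights with sparse hidden activity. None of these conditions need hold in a weak network.

The work closest to ours in method is that of Goel, Klivans, and Koehler (2020), who predict one visible unit of a restricted Boltzmann machine from the others by polynomial regression. Their degree bound grows at least linearly with the $\ell_1$ norm of the weights at a hidden unit. In our scaling that norm can be $\tau K/N$, a power of $N$. Expansions of the likelihood in moments are also available when the overall signal is weak (e.g., Balanov, Bendory, & Edidin, 2026), whereas here it can diverge. We know of no earlier polynomial-time learning algorithm for general weak networks with $K\gg N$.

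Kearns et al. (1994) used noisy parities to prove hardness of distribution learning, and Bresler et al. (2018) used sparse ones for restricted Boltzmann machines. In the *$w$-sparse parity problem*, one receives independent samples $X\in\{0,1\}^n$. The task is to decide whether they are uniform or have probabilities

$$2^{-n}\left(1+\rho\,(-1)^{\sum_{l\in S}X_l}\right),\qquad\rho=\tfrac12,\tag{1}$$

for an unknown set $S$ of size $w$. Known algorithms take time $n^{\Omega(w)}$ (see Valiant, 2015). The *sparse parity conjecture* states that there is a $c>0$ such that, for all large constants $w$, no randomized algorithm solves the problem in time $O(n^{cw})$.

## 3 Algorithms based on low-order moments

Let $v$ be any node and $O$ any set of findings, with values $y_O$. Write $y^I=\prod_{i\in I}y_i$. Among polynomials $q=\sum_{I\subseteq O,\,|I|\le k}c_Iy^I$, the one minimizing $E_P(x_v-q)^2$ is determined by

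$$\sum_{J\subseteq O,\,|J|\le k}E_P[y^{I\cup J}]\,c_J=E_P[x_vy^I]\qquad(I\subseteq O,\ |I|\le k).\tag{2}$$

We call $q$ the "LS($k$)" approximation to $P(x_v=1\mid y_O)$. The entries of Eq. (2) are probabilities of events involving at most $2k$ nodes. They are thus quantities of the kind that MF($k$) was designed to compute.

For *inference* in a known network, we estimate the entries by forward sampling and solve Eq. (2) once. Each query is then answered by evaluating $q$. Fitting a recognition model to forward samples is an idea of Hinton et al. (1995).

For *learning*, we take $x_v=y_i$ and $O=\{1,\dots,i-1\}$, so that all entries can be estimated from observed data. Let $\hat r_i$ be the resulting polynomial, clipped to $[\eta,1-\eta]$. The output is the autoregressive model

$$\hat P(y)=\prod_{i=1}^K\hat r_i^{\,y_i}(1-\hat r_i)^{1-y_i},\tag{3}$$

which can be both evaluated and sampled efficiently.

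### 3.1 Analysis

We give three theorems. Multiplicative constants may depend on all fixed parameters, but not on the particular network. Constants in the exponents of these theorems are absolute.

**Theorem 1** *Fix $0<\delta\le1$ and $k\ge1$. In every weak network with $K\le N^{2-\delta}$, for every node $v$ and every set $O$ of findings, the LS($k$) approximation satisfies*

$$E_P\left[\big(P(x_v=1\mid y_O)-q(y_O)\big)^2\right]=O(N^{-k\delta/4}).$$

**Proof intuition.** In a jointly Gaussian model, a function of the findings that is orthogonal to low-degree polynomials in the findings is also orthogonal to low-degree polynomials in all the nodes. We prove an approximate version of this fact. The hidden layer as a whole has a large effect on the findings, but one hidden node moves the vector of their probabilities by only $O(N^{-\delta/2})$. We therefore expand in one hidden node at a time. The error contains the same large weight matrix as the leading term, together with an extra small factor, so it can be absorbed into that term.

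**Theorem 2** *Fix $0<\delta\le1$ and $A>0$, and let $k=\lceil4(A+3)/\delta\rceil$. For every weak network with $K\le N^{2-\delta}$ and $N$ sufficiently large, the following hold with probability at least $1-1/N$, using $N^{33k}$ samples and time $N^{O(k)}$.*

*(a) From samples of the findings alone, the model in Eq. (3) satisfies $\mathrm{KL}(P\,\|\,\hat P)\le N^{-A}$.*

*(b) From samples of all the nodes, the estimated LS($k$) polynomials approximate every hidden marginal $P(x_v=1\mid y)$ with mean squared error at most $N^{-A}$.*

For the lower bound we ask much less of the learner. Say that an algorithm *learns in time $T$* if, with probability at least 0.9, it outputs a program computing the probabilities of a distribution within total variation distance 0.1 of the distribution of the findings. Both the algorithm and the program must run in time $T$.

**Theorem 3** *Fix $0<\delta\le1/60$, $\tau>0$ and $b\ge1$, and let $\eta=1/4$. Suppose that some algorithm learns all weak two-layer noisy-OR networks with $K\le N^{2-\delta}$ in time $N^b$. Then the $w$-sparse parity problem with $w=\lfloor1/(20\delta)\rfloor$ can be solved in time $O(n^{20b+60})$. The same holds for logistic networks.*

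To summarize, under the sparse parity conjecture the optimal exponent of the learning time is $\Theta(1/\delta)$ as $\delta\to0$. In particular, no polynomial-time learner can handle $N^{2-o(1)}$ findings. The next two sections give the complete proofs.

## 4 Proofs of the upper bounds

### 4.1 Preliminaries

Functions may take values in any Euclidean space, and we identify them with their multilinear extensions. Write $\nabla_if=f|_{x_i=1}-f|_{x_i=0}$ and $\nabla_I=\prod_{i\in I}\nabla_i$. Let $\nabla^sf$ be the array $(\nabla_If)_{|I|=s}$, where $I$ ranges over subsets of the layer under discussion. Arrays carry the Euclidean norm. Since $\nabla_i\nabla_i=0$, the array $\nabla^s\nabla^rf$ consists of zeros and of $\binom{s+r}{s}$ copies of each entry of $\nabla^{s+r}f$.

**Lemma 1** *Consider a network with the layer sizes above, $K\le N^2$, and conditional probabilities in $[\eta/2,1-\eta/2]$ outside layer 0. Let $h$ be a polynomial of fixed degree at most $n$, with mean square at most 1. If $h$ involves only findings, the norms of its coefficients sum to $O(N^{4n})$. If the priors lie in $[N^{-C},1-N^{-C}]$ for a constant $C$, the sum is $N^{O(1)}$ for every such $h$.*

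**Proof.** Suppose $h$ involves layers $0,\dots,l$. Write $h=\sum_Ih_Ix^I$, where $I$ ranges over subsets of layer $l$ and the $h_I$ involve earlier layers. If node $i$ has conditional probability $p$, averaging $|h|^2$ over $x_i$ gives at least $p(1-p)|\nabla_ih|^2$. Hence each $\nabla_Jh$ has mean square $O(1)$ when $l\ge1$, and $N^{O(1)}$ when $l=0$. Taylor's formula gives

$$h_I=\sum_{J\supseteq I}(-1)^{|J\setminus I|}x^{J\setminus I}\nabla_Jh .$$

There are $O(N^{2n})$ sets of size at most $n$. This proves the first claim, and induction on $l$ proves the second. $\square$

It suffices to prove Theorem 1 for priors in $[N^{-9k-1},1-N^{-9k-1}]$. To see this, round the priors into that interval, which changes $P$ by at most $N^{-9k}$ in total variation. The LS($k$) polynomial $q$ of the rounded network is $O(N^{4k})$ everywhere, by Lemma 1. In either network, its error equals $E_P(x_v-q)^2-\min_gE_P(x_v-g)^2$, where $g$ ranges over $[0,1]$-valued functions of $y_O$. Both terms change by $O(N^{-k})$, and the LS($k$) polynomial of the original network does at least as well as $q$.

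We now fix an arbitrary sequence of such networks, nodes $v$ and sets $O$, with $N\to\infty$. A bound for every sequence is a uniform bound, since we may choose a nearly worst instance for each $N$. We use the following conventions, adapted from the stochastic domination notation of random matrix theory.

- A function is *moderate* if its supremum norm is $N^{O(1)}$.
- An event is *rare* if its probability is $O(N^{-A})$ for every $A$.
- For numbers, $a\prec b$ means that for all $\gamma,A>0$ we have $a\le N^\gamma b+N^{-A}$ for large $N$.
- For a random variable, $U\prec b$ means that $\{|U|>N^\gamma b\}$ is rare for every $\gamma>0$.

If $a\prec b+N^{-c}a$ for a constant $c>0$, then $a\prec b$. We call this step *absorption*.

Put $\varepsilon=N^{-\delta/2}$. Throughout, $\lambda=N^{-c}$ for a constant $0<c\le\delta/6$, so that $\varepsilon\le\lambda^3$ and $N^{-1/2}\le\lambda$.

### 4.2 The linearized network

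Let $m_j=\pi_j$ in layer 0. In later layers, define recursively

$$\mu_v=\sum_j\theta_{vj}m_j,\qquad m_v=\psi_v(\mu_v),\qquad t_v=z_v-\mu_v,\qquad\ell_v=m_v+\psi_v'(\mu_v)t_v .$$

The *linearized network* $P^\circ$ has the same priors as $P$. Its conditional probability $p_v$ is $\ell_v$ clipped to $[\eta/2,1-\eta/2]$. From now on $E$, the $L^2$ norm $\|\cdot\|$ and rare events refer to $P^\circ$, unless we say otherwise.

Under both $P$ and $P^\circ$ we have

$$\max_v|t_v|\prec N^{-1/2}.\tag{4}$$

Indeed, by Hoeffding's inequality, $t_v$ differs by $\prec N^{-1/2}$ from its conditional mean given the layers above its parents. That mean is zero in layer 1. In later layers it is at most $\tau B_1\max_j|t_j|$ in absolute value, where $j$ ranges over the parents. Induction on the layer proves Eq. (4).

Clipping is therefore rare. Averaging a polynomial over its last layer replaces each $x_v$ by $p_v$, and $\ell_v$ is affine in the preceding layer. With Lemma 1, this gives:

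$(*)$ *Averaging a moderate polynomial of fixed degree over its last layer gives a function that agrees, off a rare event, with a moderate polynomial of no larger degree.*

We measure the correlation of a function with low-degree polynomials by

$$\beta_n(f)=\sup\{E\langle f,h\rangle:\ \deg h\le n,\ \|h\|\le1\},\qquad[f]_\lambda=\sup_{n\ge0}\lambda^n\beta_n(f).$$

The test polynomials $h$ may involve all the nodes. For fixed $n$ they are moderate, by Lemma 1. We write $[f]$ when $\lambda$ is understood.

This norm increases with $\lambda$ and is at most $\|f\|$. It satisfies $[Tf]\le\|T\|_{\rm op}[f]$ for a constant matrix $T$. For moderate $f$, we also use the following three facts.

- A moderate change of $f$ on a rare event changes $[f]$ by $\prec0$.
- To prove $[f]\prec b$, it suffices to prove $\lambda^n\beta_n(f)\prec b$ for each fixed $n$, because $\beta_n(f)\le\|f\|$.
- If $f$ involves only layers $0,\dots,l$, then restricting $h$ to those layers changes $\beta_n(f)$ by $\prec0$. This follows from $(*)$.

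Call a moderate matrix-valued function $M$ a *multiplier* if there are moderate polynomials $M_0,M_1,\dots$ with $\deg M_d\le d$ such that, for all fixed $d$ and $R$,

$$\|M_d\|_{\rm op}\prec\lambda^d,\qquad\Big\|M-\sum_{d<R}M_d\Big\|_{\rm op}\prec\lambda^R .$$

**Lemma 2** *If $M$ is a multiplier and $f$ is moderate, then $[Mf]\prec[f]$.*

**Proof.** Let $h$ be a test polynomial of fixed degree $n$. Then $\|M_d^\top h\|\prec\lambda^d$, so

$$E\langle Mf,h\rangle\prec\sum_{d<R}\lambda^d\beta_{n+d}(f)+\lambda^R\|f\|\prec\lambda^{-n}[f]+\lambda^R\|f\| .$$

Since $R$ is arbitrary and $f$ is moderate, the last term can be dropped. $\square$

**Lemma 3** *There is a multiplier $\Lambda$ with values in $[1/2,2]$ such that $|E_Pg-E[\Lambda g]|\prec0$ for every moderate $g$.*

**Proof.** Off an event that is rare under both measures, all the $t_v$ are small and there is no clipping. Then

$$\log\frac{P}{P^\circ}=\sum_v\big[(x_v-\ell_v)a_v(t_v)+b_v(t_v)\big],$$

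where $a_v=\operatorname{logit}\psi_v(z_v)-\operatorname{logit}\ell_v$ and $b_v=-\mathrm{KL}(\ell_v\,\|\,\psi_v(z_v))$, the latter being a divergence between Bernoulli distributions. Near $t_v=0$, the derivatives of each order of these functions are uniformly bounded. Since $\psi_v(z_v)-\ell_v=O(t_v^2)$, their Taylor coefficients satisfy $a_{v,r}=0$ for $r<2$ and $b_{v,r}=0$ for $r<4$.

For $d\ge3$, define the polynomial

$$Y_d=\sum_v\big[a_{v,d-1}(x_v-\ell_v)t_v^{d-1}+b_{v,d}t_v^d\big],$$

of degree at most $d$. The sum has $O(\varepsilon^2N^2)$ terms. Under either measure, $x_v-\ell_v$ has conditional mean $O(t_v^2)$. Hoeffding's inequality, applied conditionally in each layer, and Eq. (4) give

$$Y_d\prec\varepsilon N\cdot N^{-(d-1)/2}+\varepsilon^2N^2\cdot N^{-\max(d,4)/2}\le2\lambda^d$$

under both measures. The remainder after the terms with $d<R$ is $\prec N^{2-(R-1)/2}$, which is at most $\lambda^R$ for $R\ge8$. For smaller $R$, the bound $\lambda^R$ follows by adding the intervening $Y_d$.

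In particular $\log(P/P^\circ)\prec\lambda^3$ under both measures. Let $\Lambda=P/P^\circ$ where this ratio lies in $[1/2,2]$, and let $\Lambda=1$ elsewhere. The exceptional event is rare under both measures, which gives the claim about expectations. Expanding the exponential, and grouping the products $Y_{d_1}\cdots Y_{d_r}$ by $d_1+\dots+d_r$, shows that $\Lambda$ is a multiplier. $\square$

### 4.3 A single layer

Fix a layer $l\ge1$, and let $Q$ denote conditional expectation given the earlier layers. We use the orthogonal expansion in the conditionally independent nodes of layer $l$. Expansions of this kind are also used to prove lower bounds for polynomial estimators (Sohn & Wein, 2025).

**Lemma 4** *Let $f$ be a moderate function of layer $l$.*

*(a) For each fixed $s\ge0$, we have $\lambda^s[Q\nabla^sf]\prec[f]$.*

*(b) If $\lambda^s[Q\nabla^sf]\prec b$ for each fixed $s\ge0$, then $[f]\prec b$.*

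*(c) For each fixed $r$, we have $\lambda^r[\nabla^rf]\prec[f]$. Moreover, $[f-Ef]\prec[Qf-Ef]+\lambda[\nabla f]$.*

**Proof.** Let $V_s$ be the diagonal matrix with entries $\prod_{i\in I}p_i(1-p_i)$, $|I|=s$. Each entry, and its reciprocal, is a smooth function of $(t_i)_{i\in I}$ near zero. By Eq. (4) and Taylor's theorem, $V_s$ and $V_s^{-1}$ are multipliers.

Every function $h$ of layers $0,\dots,l$ has the expansion $h=\sum_I(Q\nabla_Ih)\prod_{i\in I}(x_i-p_i)$. Conditional independence gives

$$Q\langle f,h\rangle=\sum_s\langle V_sQ\nabla^sf,\ Q\nabla^sh\rangle,\tag{5}$$

and the same identity holds with $h$ in place of $f$.

For (a), let $u=(u_I)_{|I|=s}$ be a test polynomial of degree $n$ in the earlier layers. Put $h=\sum_Iu_I\prod_{i\in I}(x_i-p_i)$. Then $\|h\|\le1$, and off a rare event $h$ agrees with a moderate polynomial of degree at most $n+s$. Equation (5) gives $\beta_n(V_sQ\nabla^sf)\prec\beta_{n+s}(f)$. Lemma 2, applied to $V_s^{-1}$, completes the proof of (a).

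For (b), let $h$ be a test polynomial of degree $n$ in layers $0,\dots,l$. By Eq. (5), $\|Q\nabla^sh\|=O(1)$. By $(*)$, $Q\nabla^sh$ agrees off a rare event with a polynomial of degree at most $n-s$. Hence Eq. (5) and Lemma 2 give

$$\lambda^n\beta_n(f)\prec\sum_{s\le n}\lambda^n\beta_{n-s}(V_sQ\nabla^sf)\prec\sum_{s\le n}\lambda^s[Q\nabla^sf]\prec b .$$

For the first part of (c), part (a) gives $\lambda^s[Q\nabla^s\nabla^rf]\prec\lambda^{-r}[f]$, and we apply (b) to $\nabla^rf$. For the second, (a) applied to $\nabla f$ gives $\lambda^s[Q\nabla^sf]\prec\lambda[\nabla f]$ for $s\ge1$, and we apply (b) to $f-Ef$. $\square$

### 4.4 A two-sided Poincaré inequality

Let $\Gamma_0=\operatorname{diag}\big(\sqrt{\pi_j(1-\pi_j)}\big)$, and let $\Gamma_l$ be the identity for $l\ge1$. For a function of layer 0, define $Df=\Gamma_0\nabla f$. For a function of layer $l\ge1$, define

$$Df=(\nabla f,\,Hf),\qquad Hf=\Gamma_{l-1}W^\top\nabla f,\qquad W_{ij}=\psi_i'(\mu_i)\theta_{ij},$$

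where $i$ ranges over layer $l$ and $j$ over layer $l-1$. These operators have constant coefficients. They therefore commute with $\nabla$, and they map moderate functions of a layer to moderate functions of the same layer.

Every column of $W$ has norm $O(\varepsilon)$. For hidden layers $\|W\|_{\rm op}=O(1)$, but for the findings $\|W\|_{\rm op}$ can be of order $\sqrt{K/N}$. The point of the next lemma is that this norm does not enter the bounds.

**Lemma 5** *For every moderate function $f$ of a single layer,*

$$[f-Ef]\prec\lambda[Df]\prec[f].$$

**Proof.** For layer 0, let $\hat f_J$ be the coefficients of $f$ in the orthonormal product basis. Restricting test polynomials to layer 0, we have

$$\beta_n(f-Ef)^2=\sum_{1\le|J|\le n}|\hat f_J|^2,\qquad\beta_{n-1}(Df)^2=\sum_{1\le|J|\le n}|J|\,|\hat f_J|^2 .$$

Both inequalities follow.

Now let $l\ge1$, assume the lemma for layer $l-1$, and write $\Gamma=\Gamma_{l-1}$. Layer $l-1$ is hidden, so its incoming weight matrix, if it has one, is bounded. The hypothesis can thus be written as

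$$[g-Eg]\prec\lambda[\Gamma\nabla g]\prec[g]\tag{6}$$

for moderate functions $g$ of layer $l-1$.

*Step 1: a chain rule.* We claim that every moderate function $f$ of layer $l$ satisfies

$$[\Gamma\nabla Qf-QHf]\prec\lambda[Hf].\tag{7}$$

We have $Qf=f(p)$, where $p$ is the vector of conditional probabilities of layer $l$. Off a rare event, flipping any one parent $x_j$ adds $\sigma_j$ times column $j$ of $W$ to $p$, where $\sigma_j=1-2x_j$. Write $W_{Ij}=\prod_{i\in I}W_{ij}$. The finite Taylor expansion of the multilinear function $f$ gives

$$\nabla_jQf=\sum_{r\ge0}\sigma_j^r\sum_{|I|=r+1}W_{Ij}\,Q\nabla_If .$$

Since $\nabla_i\nabla_i=0$, we can separate one index from each set $I$ and obtain

$$(\Gamma\nabla Qf)_j=(QHf)_j+\sum_{r\ge1}\frac{\sigma_j^r}{r+1}\sum_{|I|=r}W_{Ij}\,Q\nabla_I(Hf)_j .\tag{8}$$

The constant linear map $(u_{I,j})\mapsto(\sum_{|I|=r}W_{Ij}u_{I,j})_j$ acts separately on each $j$. Its norm is therefore at most $\max_j(\sum_IW_{Ij}^2)^{1/2}\le(C\varepsilon)^r$. The matrix $\lambda\operatorname{diag}(\sigma_j^r)$ has degree at most 1 and is a multiplier. By Lemmas 2 and 4(a), for fixed $r\ge1$ the $r$-th term of Eq. (8) has norm

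$$\prec\lambda^{-1}\varepsilon^r[Q\nabla^rHf]\prec\lambda^{-1-r}\varepsilon^r[Hf]\le\lambda^{2r-1}[Hf]\le\lambda[Hf].$$

To bound the tail, note that Eq. (5) gives $|Q\nabla^rHf|\le C^r\sup|Hf|$ pointwise, with $C$ independent of $r$. The terms with $r\ge R$ thus sum to $O(\varepsilon^R)\sup|Hf|$. Since $R$ is arbitrary and $Hf$ is moderate, Eq. (7) follows.

*Step 2: the second inequality.* Apply Eq. (7) to $\nabla^sf$, and then use Eq. (6) and Lemma 4(a,c):

$$\begin{aligned}\lambda^s[Q\nabla^sHf]&\prec\lambda^s[\Gamma\nabla Q\nabla^sf]+\lambda^{s+1}[\nabla^sHf]\\&\prec\lambda^{s-1}[Q\nabla^sf]+\lambda[Hf]\\&\prec\lambda^{-1}[f]+\lambda[Hf].\end{aligned}$$

By Lemma 4(b), $[Hf]\prec\lambda^{-1}[f]+\lambda[Hf]$. Absorption gives $\lambda[Hf]\prec[f]$. Together with Lemma 4(c), this proves $\lambda[Df]\prec[f]$.

*Step 3: the first inequality.* By Eqs. (6) and (7) and Lemma 4(a),

$$[Qf-Ef]\prec\lambda[\Gamma\nabla Qf]\prec\lambda[QHf]+\lambda^2[Hf]\prec\lambda[Hf].$$

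Lemma 4(c) now gives $[f-Ef]\prec\lambda[Df]$. $\square$

### 4.5 Proof of Theorem 1

Let $f=P(x_v=1\mid y_O)-q(y_O)$. By Lemma 1, $f$ is moderate. Under $P$ it is orthogonal to every polynomial in $y_O$ of degree at most $k$. We use two scales, $\lambda_0=N^{-\delta/6}$ and $\lambda=N^{-\delta/7}$.

Fix $0\le n\le k$. As in the Bramble-Hilbert lemma of approximation theory, choose a polynomial $q_n$ in $y_O$, of degree at most $n$, such that

$$E\nabla_Iq_n=E\nabla_If\qquad\text{for all }|I|\le n .$$

For $I\not\subseteq O$ both sides vanish. The remaining equations are triangular in the coefficients, with unit diagonal. Solving them from degree $n$ downward shows that $q_n$ exists and is moderate.

Put $g=f-q_n$. Then $ED^sg=0$ for $s\le n$, and $D^{n+1}g=D^{n+1}f$. We apply the first inequality of Lemma 5 $n+1$ times at scale $\lambda_0$, and then the second $n+1$ times at scale $\lambda$:

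$$[g]_{\lambda_0}\prec\lambda_0^{n+1}[D^{n+1}f]_{\lambda_0}\le\lambda_0^{n+1}[D^{n+1}f]_\lambda\prec(\lambda_0/\lambda)^{n+1}[f]_\lambda .\tag{9}$$

Orthogonality gives $E_Pq_n^2=-E_P[q_ng]$. By Lemmas 3 and 2,

$$\|q_n\|^2\prec|E[q_n\Lambda g]|\le\|q_n\|\,\beta_n(\Lambda g)\prec\|q_n\|\,\lambda_0^{-n}[g]_{\lambda_0}.$$

Hence $\beta_n(f)\le\|q_n\|+\beta_n(g)\prec\lambda_0^{-n}[g]_{\lambda_0}$. Combining this with Eq. (9), we find

$$\lambda^n\beta_n(f)\prec(\lambda_0/\lambda)[f]_\lambda\qquad(n\le k).$$

For $n>k$ we have $\lambda^n\beta_n(f)\le\lambda^{k+1}\|f\|$. Since $\lambda_0/\lambda=N^{-\delta/42}$, absorption yields $[f]_\lambda\prec\lambda^{k+1}\|f\|$.

Finally, $E_Pf^2=E_P[x_vf]$, and $x_v$ is a test polynomial of degree 1. Therefore

$$\|f\|^2\prec\beta_1(\Lambda f)\prec\lambda^{-1}[f]_\lambda\prec\lambda^k\|f\| .$$

It follows that $E_Pf^2\prec\lambda^{2k}=N^{-2k\delta/7}$. Since $2/7>1/4$, the theorem follows. $\square$

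### 4.6 Proof of Theorem 2

The matrix of Eq. (2) has dimension $O(N^{2k})$. By Lemma 1, its inverse has operator norm $O(N^{8k})$, and the solution has norm $O(N^{4k})$.

By Hoeffding's inequality and a union bound, $N^{33k}$ samples estimate all entries of all the systems to within $N^{-16k}$, with probability at least $1-1/N$. Each coefficient vector then changes by $O(N^{8k+2k+4k-16k})=O(N^{-2k})$ in Euclidean norm, so each polynomial changes by $O(N^{-k})$ uniformly. By Theorem 1, the estimated polynomials have mean squared error $O(N^{-k\delta/4})=O(N^{-A-3})$. This proves (b).

For (a), let $r_i=P(y_i=1\mid y_1,\dots,y_{i-1})$. Since $r_i\in[\eta,1-\eta]$, clipping does not increase the error. The chain rule for KL divergence, and its upper bound by the $\chi^2$ divergence, give

$$\mathrm{KL}(P\,\|\,\hat P)\le\sum_{i=1}^K\frac{E_P(r_i-\hat r_i)^2}{\eta(1-\eta)}=O(N^{-A-1}).$$

Forming and solving the systems takes time $N^{O(k)}$. $\square$

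## 5 Proof of the lower bound

We add noise to parity samples until they are nearly indistinguishable from linear combinations of independent bits. These bits become the hidden nodes of a weak network, whose findings retain enough information to reveal the parity.

### 5.1 Sums of bits with prescribed cumulants

The next lemma is suggested by the representation of the discrete normal distribution through bits with equally spaced log-odds (see Kemp, 1997).

**Lemma 6** *For each $R\ge3$ there are constants $\nu,c>0$ with the following property. For any $\kappa_3,\dots,\kappa_R\in[-c,c]$, some sum of $O_R(1)$ independent bits, minus an integer, has mean 0, variance $\nu$ and higher cumulants $\kappa_3,\dots,\kappa_R$.*

**Proof.** Let $\pi(h)=1/(1+e^{-h})$. A bit with log-odds $h$ has $r$-th cumulant $\pi^{(r-1)}(h)$, which is a polynomial of degree exactly $r$ in its probability.

Consider $R$ bits with log-odds $1,3,\dots,2R-1$. The Jacobian of the first $R$ cumulants of their sum, with respect to their probabilities, is an invertible triangular matrix times a Vandermonde matrix. By the inverse function theorem, there is a $c>0$ such that adjusting these bits can produce any changes of size at most $2c$ in these cumulants.

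For a large odd integer $m$, take bits with log-odds $j/m$, for all odd $j$ with $|j|\le m^2$. They include the $R$ bits above, and by symmetry their sum has integer mean. For $r\ge3$, the function $\pi^{(r-1)}$ has integral zero and decays exponentially, as do its derivatives. By Poisson summation, the $r$-th cumulant of the sum tends to zero as $m\to\infty$.

Fix $m$ so that cumulants $3,\dots,R$ are at most $c$ in absolute value, and let $\nu$ be the variance. Now adjust the $R$ chosen bits, keeping the mean and variance fixed. $\square$

### 5.2 The network

Let $N=n^{20}$, and set

$$M=\lceil N^\delta\rceil,\qquad J=n^2,\qquad R=\lceil2(b+2)/\delta\rceil .$$

The hypothesis on $\delta$ gives $w\ge3$ and $M\le n$. Let $T$ be the variable of Lemma 6 with $\kappa_3=\dots=\kappa_R=0$. Its probabilities are fixed constants, computable to any precision by Newton's method. Let $G=\{-R,\dots,R\}^w$ and $a=\sum_{g\in G}g_1^2$.

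By replacing samples with uniform ones at random, we may reduce $\rho$ in Eq. (1) to any smaller positive constant. From a sample $X$, form a *block* $U=(U_0,\dots,U_n)$, using independent summands:

$$\begin{aligned}U_0&=(\text{sum of }|G|\text{ copies of }T)+\mathrm{Bin}(M,\tfrac12),\\U_l&=X_l+(\text{sum of }a\text{ copies of }T)+\mathrm{Bin}(M,\tfrac12)\qquad(1\le l\le n).\end{aligned}$$

For uniform $X$, the block is an affine function of $O(nM)$ independent bits. We now show that this is nearly true under Eq. (1). The argument uses the principle that matching moments makes smoothed sums close in total variation (see, e.g., Daskalakis & Papadimitriou, 2015).

Coordinates outside $\{0\}\cup S$ are independent of the rest and already have the required form. Let $Y$ consist of the coordinates in $\{0\}\cup S$, without their binomial terms. We replace $Y$ by

$$Y'=(0,X')+\sum_{g\in G}(1,g)\,T_g,$$

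where $X'$ is uniform on $\{0,1\}^w$ and the $T_g$ are independent variables from Lemma 6.

The means and covariances of $Y$ and $Y'$ agree. This is because the coordinates of $X_S$ are pairwise independent fair bits, and

$$\sum_{g\in G}(1,g)(1,g)^\top=\operatorname{diag}(|G|,a,\dots,a).$$

For $3\le r\le R$, the cumulant tensors agree if

$$\sum_{g\in G}\kappa_r(T_g)\,(1,g)^{\otimes r}=\kappa_r\big((0,X_S)\big)-\kappa_r\big((0,X')\big).\tag{10}$$

The tensors $(1,g)^{\otimes r}$ span the symmetric tensors, since a homogeneous polynomial of degree at most $R$ that vanishes at every $(1,g)$ is zero. The right side of Eq. (10) tends to zero with $\rho$. Thus, for a sufficiently small constant $\rho>0$, Lemma 6 supplies variables $T_g$ satisfying Eq. (10).

Now $Y$ and $Y'$ are bounded integer vectors with equal moments through order $R$. The difference of their probability generating functions is therefore a fixed linear combination of Laurent monomials times products $\prod_l(\xi_l-1)^{r_l}$ with $\sum_lr_l=R+1$.

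The coefficients of $(\xi-1)^r((1+\xi)/2)^M$ have $\ell_1$ norm $O(M^{-r/2})$. To see this, split the binomial into $r$ nearly equal parts, and note that the first difference of each part has $\ell_1$ norm twice its largest probability. Consequently, once the binomial terms are restored, the replacement changes the distribution of a block by $O(M^{-(R+1)/2})=O(N^{-b-2})$ in total variation.

We next define the findings. Let $\psi$ be the noisy-OR or logistic function, and let $\psi(z_*)=1/2$. Let $K$ be the largest power of two that is at most $N^{2-\delta}$. Choose distinct nonconstant Walsh characters $\chi_{jl}:\{1,\dots,K\}\to\{\pm1\}$, for $1\le j\le J$ and $1\le l\le n$. From $J$ independent blocks $(U_{jl})$, generate conditionally independent findings with probabilities $\psi(z_i)$, where

$$z_i=z_*+\alpha\sum_{j=1}^J\left(wR\,U_{j0}+\sum_{l=1}^n\frac{1+\chi_{jl}(i)}2\,U_{jl}\right),\qquad\alpha=\frac{\tau}{2wRN}.\tag{11}$$

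Call the resulting distribution $P_0$ for uniform samples and $P_1$ for parity samples. A draw can be produced without knowing $S$, in time $O(N^3)$ and with numerical error $2^{-n}$ in total variation.

Express the blocks in Eq. (11) through independent bits, making the replacement above in the parity case. There are $O(JnM)=O(N^{1/5})$ bits. A bit of $T_g$ has weight $\alpha(wR+u)$ for some $|u|\le wR$, and every other bit has weight in $[0,\alpha wR]$. All weights therefore lie in $[0,\tau/N]$. Also $z_i-z_*=O(N^{-4/5})$ always, so the conditional probabilities lie in $[1/4,3/4]$ and the noisy-OR leaks are close to $\log2$.

Thus $P_0$ is the distribution of a weak network, and $P_1$ is within total variation distance $O(N^{-b-1})$ of the distribution of a weak network.

### 5.3 Proof of Theorem 3

We first show that the total variation distance between $P_0$ and $P_1$ tends to 1. Let $\omega=M^{-1/2}$, and define

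$$\hat U_{jl}=\frac{2}{\alpha\psi'(z_*)K}\sum_i\chi_{jl}(i)\,y_i,\qquad\kappa=\frac{\omega^2}{2\alpha^2\psi'(z_*)^2K}=O(1).$$

Let $u\in\{0,\pm1\}^{J\times n}$ have at most $2w$ nonzero entries, and write $\omega\langle u,\hat U\rangle=\sum_ic_iy_i$. Then $|c_i|=O(K^{-1/2})$. Orthogonality of the characters gives $\sum_ic_i^2=8\kappa|u|^2$. Together with a first-order expansion of $\psi$ at $z_*$, it also gives

$$\sum_ic_i\psi(z_i)=\omega\langle u,U\rangle+O(\sqrt K\,N^{-8/5}).$$

For a bit $y$ with probability $p$, we have $\log Ee^{\mathrm icy}=\mathrm icp-c^2p(1-p)/2+O(|c|^3)$. Here $p(1-p)=1/4+O(N^{-8/5})$, so summing over the findings yields

$$E\left[e^{\mathrm i\omega\langle u,\hat U\rangle}\,\middle|\,U\right]=e^{\mathrm i\omega\langle u,U\rangle-\kappa|u|^2}+O(N^{-3/5}).\tag{12}$$

Consider the statistic

$$Z=\frac1J\sum_{j=1}^J\exp\Big(\mathrm i\omega\sum_{l\in S}\hat U_{jl}\Big).$$

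Applying Eq. (12) to one block and to pairs of independent blocks shows that $\operatorname{Var}Z\le1/J+O(N^{-3/5})=O(N^{-1/10})$, under either distribution. It also shows that the two means of $Z$ differ in modulus by

$$e^{-\kappa w}\rho\,|\sin(\omega/2)|^w\,|\cos(\omega/2)|^{Mw}\,\big|Ee^{\mathrm i\omega T}\big|^{aw}+O(N^{-3/5}).$$

The first term is of order $\omega^w$, and $\omega^w=\Omega(N^{-1/40})$ by the choice of $w$. The standard deviations are only $O(N^{-1/20})$. Chebyshev's inequality now shows that the total variation distance is $1-o(1)$.

To solve the parity problem, run the learner on findings generated from the unknown source, obtaining $\hat P_1$. Run it again on findings generated from uniform samples, obtaining $\hat P_0$. Let $F=\{y:\hat P_1(y)>\hat P_0(y)\}$. Generate a fresh $y$ from the unknown source and a fresh $y'$ from $P_0$. Accept if $y\in F$ and $y'\notin F$.

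If the source is uniform, the acceptance probability given $F$ is $P_0(F)(1-P_0(F))\le1/4$.

If the source follows Eq. (1), the at most $N^b$ samples seen in the first run are jointly within $o(1)$ of samples from a weak network. Both runs therefore succeed with probability at least $0.8-o(1)$. In that event, $\hat P_1(F)-\hat P_0(F)$ equals the total variation distance between the two outputs, which is at least $0.8-o(1)$. Hence $P_1(F)-P_0(F)\ge0.6-o(1)$, and the test accepts with probability at least $0.48-o(1)$.

A constant number of repetitions distinguishes the two cases. The total time is $O(N^{b+3})=O(n^{20b+60})$. $\square$

## 6 Conclusions and extensions

We have shown that weak networks of fixed depth with at most $N^{2-\delta}$ findings can be learned in time $N^{O(1/\delta)}$. Under the sparse parity conjecture, the order of this exponent is optimal as $\delta\to0$. The governing quantity is the information that the findings carry about one hidden node given the others, which is $O(K/N^2)$. The information that they carry about the whole hidden layer may be large.

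Several questions remain open. Our learner returns an autoregressive model, and we do not know whether an accurate network with hidden nodes can be found as efficiently. The inference guarantee is an average over evidence drawn from the network, and does not cover every pattern of findings. We have not tracked the dependence of the constants on the depth or on $k$, which would be needed to treat growing depth or to give an upper bound for $K=N^{2-o(1)}$. Finally, our sample sizes are far from practical, and the weights of the actual QMR-DT network are not uniformly small. It would be useful to study the empirical behavior of LS($k$) for small $k$.
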